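\documentclass{article}
\usepackage{mathtools,amsthm,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\TMR}{\mathrm{TMR}}
\newcommand{\OTR}{\mathrm{OTR}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\bd}{\bar\delta}

\title{On the Cost and Benefit of Sampling in Chain of Thought:\\ Exact Amplification Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Dong, Cesari, and Mao bounded the trajectory-mismatch risk (TMR) of a deterministic, stable Chain of Thought by an amplification factor times the uniform error of the hypothesis.
We determine the exact worst-case TMR when answers are sampled, the chain rule may be stochastic and learned, and errors are measured only on average along the oracle trajectory.
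The answer depends on the order $p$ of the Wasserstein distance in which the hypothesis is stable, and on the order $r$ of the mean through which the chain rule combines past perturbations.
The deterministic factor remains valid if and only if $r\le p$.
For $r>p$, the exact factor is exponential in the number $K$ of steps, however small the stability constants are.
We then determine how much resampling removes this growth.
For small stability constants, a decoder with $m$ draws per step can keep the risk bounded in $K$ if and only if $m\ge 2\lceil r/p\rceil-1$.
With fewer draws, every decoder suffers exponential growth.
For $r=\infty$, $\Theta(\log K)$ draws per step are necessary and sufficient.
\end{abstract}

\section{Introduction}

Language models often solve hard problems by producing a sequence of intermediate steps, known as a Chain of Thought (CoT)~\cite{wei}.
Each step may be much easier than the original problem, but it is computed from earlier outputs and inherits their errors.

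Zhang, Dong, Cesari, and Mao~\cite{zdcm} model this process as an interaction between a \emph{chain rule}, which asks questions, and an \emph{answer map}.
They bound the risk of a hypothesis $f$ relative to a ground truth $g$ by the sum of an oracle-trajectory risk (OTR) and a trajectory-mismatch risk (TMR).
Their main result~\cite[Theorem~2]{zdcm} states that if the loss, the hypothesis, and the $K$ steps of the chain rule are stable with constants $\lambda,\phi,\delta$, then
\begin{equation}\label{eq:old}
\TMR\le\frac{\lambda\phi\delta}{2}\,\alpha_K(\phi,\delta)\,d(f,g),
\qquad
\alpha_K(\phi,\delta)=\max_{0\le i\le K-2}\delta^{K-2-i}\sum_{l=0}^{i}(\phi\delta)^l ,
\end{equation}
where $d(f,g)$ is the uniform distance between $f$ and $g$.
In particular, the cost of CoT is bounded in $K$ when $\delta\le1$ and $\phi\delta<1$.

The bound is tight under its assumptions, but these are restrictive.
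Answering the prompt directly has risk at most $\lambda d(f,g)/2$, so $d(f,g)$ is large whenever CoT is needed.
The chain rule must also be known, and all maps must be deterministic, whereas language models usually sample.
The authors of~\cite{zdcm} leave the stochastic case open and expect it to behave in essentially the same way.

We remove these three restrictions and find how far that expectation holds.
It is correct for chain rules that respond to a weighted \emph{average} of past perturbations, which is the assumption in~\cite{zdcm}.
Their deterministic proof works equally well for rules that respond to a Euclidean mean, such as a weighted concatenation of embeddings, or to a maximum, such as a step of dynamic programming.
Sampling separates these cases.
Such a rule can retain a rare large error, which sets the scale of the next rare error, and the process compounds.

\paragraph{Our contributions.}
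The results are as follows; Section~\ref{sec:related} compares them with other work.
\begin{itemize}
\item We prove a no-free-lunch theorem in which the loss, the hypothesis, and the chain rule are all stable with arbitrarily small constants. If $\lceil m/2\rceil p<r$, every decoder with $m$ draws per step has exponentially growing risk (Theorem~\ref{thm:nfl}).
\item Our main result is the exact worst-case TMR for every $p$, $r$, $K$ and every profile of average per-step errors (Theorems~\ref{thm:main} and~\ref{thm:tight}). It contains~\eqref{eq:old}, and shows that the factor $\alpha_K$ survives exactly when $r\le p$ (Corollary~\ref{cor:factor}).
\item A median decoder matches the threshold of Theorem~\ref{thm:nfl}. This determines the number of draws per step that restores bounded risk (Theorem~\ref{thm:median} and Corollary~\ref{cor:minimax}).
\end{itemize}

\section{Formalizing stochastic Chain of Thought}

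Throughout, $K\ge2$, $\lambda,\phi,\delta>0$, $p\in[1,\infty)$, and $r\in[1,\infty]$.
We write $|z|_r$ for the $r$-norm of a vector (zero for the empty vector), $c\odot z$ for the coordinate-wise product, and $\|Z\|_p$ for the $L^p$ norm of a random variable.
Define $\bd$ and $s(p,r)\in[1,\infty]$ by
\[
\bd\coloneqq\max\{1,\delta\},\qquad \frac1{s(p,r)}\coloneqq\max\Bigl\{0,\frac1p-\frac1r\Bigr\}.
\]

\subsection{Learning setting and reasoning risk}

Let $(\cX,\rho)$ be a complete separable metric space.\footnote{Completeness and separability serve only to construct couplings, and are not needed when all maps are deterministic.}
An \emph{answer map} is a Markov kernel from $\cX$ to $\cX$.
A \emph{chain rule} $D$ consists of Markov kernels $D^{(k)}$ from $\cX^{2k-1}$ to $\cX$, for $k\in[K]$.
We identify points with Dirac masses, so deterministic maps are included.
From a prompt $X\sim\nu$, the learner $(D,f)$ generates questions and answers by
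\[
H_k=(X,Q_1,A_1,\dots,Q_{k-1},A_{k-1}),\qquad Q_k\sim D^{(k)}(H_k),\qquad A_k\sim f(Q_k).
\]
The oracle uses a chain rule $G$ and the ground truth $g$ to generate $H_k^*,Q_k^*,A_k^*$ from the same prompt.
We call the chain rule \emph{prescribed} if $D=G$ and $D$ is deterministic, as in~\cite{zdcm}.

Let $\mu_x$ and $\mu_x^*$ be the laws of $Q_K$ and $Q_K^*$ given $X=x$, and let $\mu f$ be the law of the answer of $f$ to a question drawn from $\mu$.
We always assume that the prompt is \emph{recoverable}, meaning that $\mu_X^*g=g(X)$ almost surely.

The loss $\ell\colon\cX^2\to[0,\infty)$ is always a quasimetric: it satisfies the triangle inequality and vanishes on the diagonal.
It is also always \emph{$\lambda$-stable}: for some $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2\le\lambda$,
\[
|\ell(x,y)-\ell(x',y')|\le\lambda_1\rho(x,x')+\lambda_2\rho(y,y').
\]
As noted in~\cite{zdcm}, comparing $\ell(x,y)$ with $\ell(x,x)$ and $\ell(y,y)$ gives $\ell\le\lambda\rho/2$.
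Let $W_p^\ell(\mu,\mu')$ be the infimum of $\|\ell(Y,Y')\|_p$ over all couplings of $\mu$ and $\mu'$.
With $\rho$ in place of $\ell$, this is the Wasserstein distance $W_p$.
The \emph{reasoning risk} is
\[
R_p\coloneqq\bigl\|W_p^\ell(\mu_Xf,\,g(X))\bigr\|_p .
\]
For deterministic $g$, $R_1$ is the expected loss $\E\,\ell(A_K,g(X))$.

\subsection{Risk decomposition}

Gluing couplings and using the triangle inequality gives
\[
R_p\le
\underbrace{\bigl\|W_p^\ell(\mu_Xf,\,\mu_X^*f)\bigr\|_p}_{\TMR_p}
+\underbrace{\bigl\|W_p^\ell(\mu_X^*f,\,\mu_X^*g)\bigr\|_p}_{\OTR_p}.
\]
For $p=1$, a prescribed chain rule, and deterministic answer maps, this is the decomposition of~\cite{zdcm}.
Also, $\TMR_1\le\TMR_p$ and $R_1\le R_p$.

We say that the learner has \emph{error profile} $(\e_k,\eta_k)_{k\in[K]}$ if, for all $k$,
\[
\bigl\|W_p\bigl(f(Q_k^*),g(Q_k^*)\bigr)\bigr\|_p\le\e_k,
\qquad
\bigl\|W_p\bigl(D^{(k)}(H_k^*),G^{(k)}(H_k^*)\bigr)\bigr\|_p\le\eta_k .
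\]
For a prescribed chain rule we take $\eta_k=0$.
The left-hand sides are statistical risks under distributions that do not depend on the learner.
They can be small even if $f$ fails on the prompt and $d(f,g)=\infty$.

\section{Cost of sampling}

\subsection{No free lunch despite stability}

\begin{definition}\label{def:stable}
An answer map $f$ is \emph{$\phi$-stable} if $W_p(f(q),f(q'))\le\phi\rho(q,q')$ for all $q,q'$.
A chain rule $D$ is \emph{$(\delta,r)$-stable} if for each $k\ge2$ there is $c_k\in[0,\infty)^{2k-2}$ with $|c_k|_r\le\delta$ such that, for all $x\in\cX$ and $y,y'\in\cX^{2k-2}$,
\[
W_p\bigl(D^{(k)}(x,y),D^{(k)}(x,y')\bigr)\le\bigl|c_k\odot(\rho(y_i,y_i'))_i\bigr|_r .
\]
\end{definition}

For deterministic maps these conditions do not involve $p$.
The $\delta$-stable rules of~\cite{zdcm} are $(\delta,1)$-stable, and the condition weakens as $r$ increases, by the power mean inequality.
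For example, on the real line the step $\delta\max_{i<k}a_i$ is stable with constant $\delta$ for $r=\infty$, but needs the constant $(k-1)\delta$ for $r=1$.

Our lower bound allows the learner to process its draws in any way.
Given a prescribed chain rule, an \emph{$m$-sample decoder} receives $m$ independent draws from $f(Q_k)$ at step $k$ and then commits to an answer $A_k$.
This answer is any measurable function of everything seen so far and of a random seed.
The decoder may know $\cX,\rho,\ell,D,\nu$ and all numerical parameters, but learns about $f$ and $g$ only from its draws.
\emph{Plain sampling} is the $1$-sample decoder that returns its draw.

\begin{theorem}\label{thm:nfl}
Let $m\ge1$ and $j\coloneqq\lceil m/2\rceil$, and suppose that $jp<r$.
Fix $K\ge2$, $\phi,\delta\in(0,1]$, $\lambda,\e>0$, and $M\in(0,\infty]$, and put $\gamma\coloneqq(\phi\delta/120)^{s(jp,r)}$.
There exist a compact metric space, a $\lambda$-stable loss $\ell\le M$, a prescribed $(\delta,r)$-stable chain rule, and a distribution $\nu$ with the following property.
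For every $m$-sample decoder there are $\phi$-stable answer maps $f,g$, with $g$ deterministic, such that $W_p(f(Q_k^*),g(Q_k^*))\le\e$ for all $k$, the OTR is zero, and
\[
\E\,\ell(A_K,g(X))\ge\frac{1-e^{-\gamma(K-1)/16}}{2}\,
\min\Bigl\{M,\ \frac{\lambda\e}{2}\bigl(e^{\gamma(K-1)/4}-1\bigr)\Bigr\}.
\]
For plain sampling, the left-hand side equals $\TMR_1$.
If $g$ may be stochastic away from the prompt and the oracle questions, one can also require $\sup_qW_p(f(q),g(q))\le\e$.
\end{theorem}

\begin{proof}[Proof sketch]
The chain rule concatenates past answers, in a metric with slowly fading memory.
Each draw is correct except with probability $\tau=\gamma^{1/j}$, when its error is $\tau^{-1/p}$ times the current error scale.
If $j$ draws are wrong, the decoder cannot reliably identify the correct value.
Thus the error scale is multiplied by a large constant about once every $1/\gamma$ steps, which outpaces the fading.
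Appendix~\ref{app:nfl} gives the complete argument.
\end{proof}

The growth is caused by sampling.
For deterministic maps with $d(f,g)\le\e$, the proof of~\eqref{eq:old} uses only $(\delta,\infty)$-stability, so it gives a bound independent of $K$ for every $r$ when $\delta\le1$ and $\phi\delta<1$.

\subsection{A tight bound on the Trajectory-Mismatch Risk under sampling}

The worst case is described by a scalar recursion.

\begin{definition}\label{def:seq}
Given an error profile, let $s=s(p,r)$ and define $v_k\coloneqq\phi u_k+\e_k$, where
\begin{align}
u_1&\coloneqq0,\qquad u_{k+1}\coloneqq\bigl|(\bd u_k,\ \delta v_k)\bigr|_s
&&\text{for prescribed chain rules},\label{eq:P}\\
u_k&\coloneqq\eta_k+\delta\,\bigl|(u_1,v_1,\dots,u_{k-1},v_{k-1})\bigr|_s
&&\text{for general chain rules}.\label{eq:G}
\end{align}
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $\ell$ is $\lambda$-stable, $f$ is $\phi$-stable, $D$ is $(\delta,r)$-stable, and the learner has error profile $(\e_k,\eta_k)_k$. Then
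\[
\TMR_p\le\frac{\lambda\phi}{2}\,u_K
\qquad\text{and}\qquad
R_p\le\frac{\lambda}{2}\,v_K .
\]
\end{theorem}

No stability of $g$ or $G$ is assumed.

\begin{proof}[Proof sketch]
Couple the two trajectories optimally, one step at a time.
The $L^p$ norm of an $r$-mean of past mismatches is at most the $s$-norm of their $L^p$ norms, which gives~\eqref{eq:G}.
For a prescribed rule, the question mismatches can first be eliminated pathwise, which gives~\eqref{eq:P}.
See Appendix~\ref{app:main}, which also proves the next corollary.
\end{proof}

For constant profiles, define the \emph{amplification factor} $\beta_K=\beta_K(\phi,\delta,s)$ by
\begin{equation}\label{eq:beta}
\beta_1\coloneqq0,\qquad\beta_{k+1}\coloneqq\bigl|(\kappa\beta_k,\ \phi\delta\beta_k+1)\bigr|_s ,
\end{equation}
where $\kappa=\bd$ for prescribed chain rules and $\kappa=|(1,\delta)|_s$ for general ones.

\begin{corollary}\label{cor:factor}
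In Theorem~\ref{thm:main}, suppose that all $\eta_k$ vanish. Then
\[
\TMR_p\le\frac{\lambda\phi\delta}{2}\,\beta_K\,\max_{k<K}\e_k .
\]
\begin{enumerate}
\item If $r\le p$, then $\beta_K=\alpha_K(\phi,\delta)$.
\item If $r>p$, then $\beta_K>\alpha_K(\phi,\delta)$ for $K\ge3$. With $\Lambda\coloneqq(\kappa^s+(\phi\delta)^s)^{1/s}>1$,
\[
\Lambda^{K-2}\le\beta_K\le\frac{\Lambda^{K-1}-1}{\Lambda-1},
\]
and the second inequality is an equality when $s=1$.
\end{enumerate}
\end{corollary}

The case $p=r=1$ strengthens~\eqref{eq:old}: the constant is unchanged, the maps may be stochastic, and average errors replace $d(f,g)$.
At the other extreme, take $p=1$, $r=\infty$, and a prescribed rule with $\delta\le1$.
Sampling then changes the factor from $\sum_{l=0}^{K-2}(\phi\delta)^l$ to $\sum_{l=0}^{K-2}(1+\phi\delta)^l$.
None of these bounds can be lowered.

\begin{theorem}\label{thm:tight}
Fix $K,p,r,\lambda,\phi,\delta$ and an error profile, and consider either prescribed or general chain rules.
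Over all instances satisfying the assumptions of Theorem~\ref{thm:main},
\[
\sup\TMR_p=\frac{\lambda\phi}{2}\,u_K
\qquad\text{and}\qquad
\sup R_p=\frac{\lambda}{2}\,v_K .
\]
If $r\le p$, both suprema are attained by deterministic maps.
If $p=1$, they are unchanged when $g$ and the oracle trajectory are required to be deterministic.
\end{theorem}

\begin{proof}[Proof sketch]
For $r>p$, multiply each new mismatch by an independent variable that has unit $L^p$ norm and is rarely nonzero.
Different mismatches then live on nearly disjoint events, so their $p$-th moments add.
Weights that give equality in H\"older's inequality make all steps asymptotically tight at once.
The construction is in Appendix~\ref{app:tight}.
\end{proof}

\section{Benefit of resampling}

Let $j=\lceil m/2\rceil$.
The \emph{median decoder} uses $2j-1$ of its draws.
It assigns to each draw the smallest radius of a closed ball, centered at that draw, that contains at least $j$ of the draws.
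It returns the first draw of minimal radius.
This selection rule is due to Nemirovski and Yudin~\cite{ny}; see also Hsu and Sabato~\cite{hs}.
It needs no knowledge of $\phi,\delta,p,r$ or the errors.

\begin{theorem}\label{thm:median}
Suppose that $\ell$ is $\lambda$-stable, $f$ is $\phi$-stable, $g$ is deterministic, and the chain rule is prescribed and $(\delta,r)$-stable.
If $\|W_p(f(Q_k^*),g(Q_k^*))\|_{jp}\le\e$ for all $k$, then the median decoder satisfies
\[
\E\,\ell(A_K,g(X))\le6\lambda\e\Bigl(1+12\phi\delta\,\beta_K\bigl(12\phi,\delta,s(jp,r)\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The selected draw is far from the truth only if $j$ draws are.
This raises the controlled moment from $p$ to $jp$, at the price of a factor $12$, and the argument for Theorem~\ref{thm:main} applies with exponent $jp$.
Appendix~\ref{app:median} proves this and the next corollary.
\end{proof}

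Let $\mathcal R_K(m)$ be the minimax risk under the assumptions of Theorem~\ref{thm:median}, with $\e>0$ fixed.
That is, it is the supremum over $(\cX,\rho,\ell,D,\nu)$ of the infimum over $m$-sample decoders of the supremum over $(f,g)$ of $\E\,\ell(A_K,g(X))$.

\begin{corollary}\label{cor:minimax}
Fix $\phi,\delta\in(0,1]$ with $\phi\delta<1/24$.
\begin{enumerate}
\item If $jp<r$, then, with $s=s(jp,r)$,
\[
\frac14\Bigl(\frac{\phi\delta}{120}\Bigr)^{s}\le\liminf_{K\to\infty}\frac{\log\mathcal R_K(m)}K
\le\limsup_{K\to\infty}\frac{\log\mathcal R_K(m)}K\le(12\phi\delta)^{s}.
\]
\item If $r<\infty$, then $\sup_K\mathcal R_K(m)<\infty$ if and only if $m\ge2\lceil r/p\rceil-1$.
\item If $r=\infty$, then $\sup_K\mathcal R_K(m_K)<\infty$ requires $m_K=\Omega(\log K)$, and $m_K=2\lceil p^{-1}\log_2K\rceil-1$ suffices.
\end{enumerate}
\end{corollary}

For example, take $p=1$ and $r=2$.
With three draws per step the risk stays bounded.
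With two, it grows exponentially for every decoder.

\section{Additional related work}\label{sec:related}

\paragraph{Chain of Thought.}
Two papers that appeared after~\cite{zdcm} also measure errors along correct trajectories.
Li, Zhang, Duan, and Zhang~\cite{li} treat deterministic, twice differentiable predictors.
Their bound involves worst-case per-step errors, sums over paths of products of Jacobian norms, and a second-order remainder.
Liang, Yuan, and Zhou~\cite{liang} bound the risk of greedy token decoding by a multiple of the summed average per-step risks.
They use the fact that the two trajectories coincide until the first wrong token.
Neither bound covers sampled answers with small metric errors at every step.
The sample complexity of learning from CoT data is a separate question, studied in~\cite{joshi,hmm} and, for stochastic generators, in~\cite{dmm}.

\paragraph{Perturbation bounds.}
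Step-by-step Wasserstein comparison is standard for Markov chains~\cite{rs} and learned dynamics~\cite{aml}, and summable Lipschitz coefficients are the usual contraction condition for chains with long memory~\cite{dw}.
Our upper bound for $r\le p$ adapts these ideas.
The main new ingredients are the exact recursion for $r>p$ and the lower bounds.
Simchowitz, Pfrommer, and Jadbabaie~\cite{spj} prove exponential lower bounds for imitation learning from finitely many demonstrations.
In Theorem~\ref{thm:nfl}, the obstruction is instead the sampling noise of a given accurate and contractive hypothesis.

\paragraph{Voting.}
Repetition with majority voting goes back to von Neumann~\cite{vn} and is used for language models as self-consistency~\cite{wang}.
Meyerson et al.~\cite{mey} use logarithmically many votes per step for long tasks with discrete answers.
The fact that sample medians have more finite moments than single draws is classical~\cite{sen}, and the one-step argument in Theorem~\ref{thm:nfl} is Le Cam's two-point method.
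Our contribution is the threshold for metric errors and the exponential lower bound against all decoders below it.

\section{Discussion and limitations}

For $1<p<r$, Theorem~\ref{thm:tight} concerns $\TMR_p$ and uses a stochastic oracle.
For expected loss and a deterministic oracle, Theorem~\ref{thm:nfl} still gives exponential growth, but we do not know the exact rate.
The constants $12$ and $120$ are not optimized, and Corollary~\ref{cor:minimax} does not cover $\phi\delta$ close to $1$.

The lower bounds are worst-case statements that use errors at many scales, and we make no claim about how often trained models behave this way.
Our decoders cannot revise earlier answers or move draws between steps.
Whether these abilities lower the threshold is open.
Finally, as in~\cite{zdcm}, the number of steps is fixed and prompts are assumed recoverable.

\begin{thebibliography}{99}
\bibitem{aml} K. Asadi, D. Misra, and M. L. Littman. Lipschitz continuity in model-based reinforcement learning. \emph{ICML}, 2018.
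\bibitem{dmm} I. Doron-Arad, I. Mehalel, and E. Mossel. Stochastic autoregressive learning. arXiv:2608.07224, 2026.
\bibitem{dw} P. Doukhan and O. Wintenberger. Weakly dependent chains with infinite memory. \emph{Stochastic Processes and their Applications}, 118, 2008.
\bibitem{hmm} S. Hanneke, I. Mehalel, and S. Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs.\ end-to-end. arXiv:2604.12013, 2026.
\bibitem{hs} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 17, 2016.
\bibitem{joshi} N. Joshi et al. A theory of learning with autoregressive chain of thought. \emph{COLT}, 2025.
\bibitem{li} D. Li, Z. Zhang, M. Duan, and H. R. Zhang. Quantifying the stability of multi-step reasoning via error amplification. arXiv:2610.06404, 2026.
\bibitem{liang} N.-J. Liang, X.-T. Yuan, and P. Zhou. Understanding the out-of-distribution generalization of chain-of-thought reasoning in LLMs. arXiv:2611.06438, 2026.
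\bibitem{mey} E. Meyerson et al. Solving a million-step LLM task with zero errors. arXiv preprint, 2025.
\bibitem{ny} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{rs} D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. \emph{Bernoulli}, 24, 2018.
\bibitem{sen} P. K. Sen. On the moments of the sample quantiles. \emph{Calcutta Statistical Association Bulletin}, 9, 1959.
\bibitem{spj} M. Simchowitz, D. Pfrommer, and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.
\bibitem{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{vn} J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 1956.
\bibitem{wang} X. Wang et al. Self-consistency improves chain of thought reasoning in language models. \emph{ICLR}, 2023.
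\bibitem{wei} J. Wei et al. Chain-of-thought prompting elicits reasoning in large language models. \emph{NeurIPS}, 2022.
\bibitem{zdcm} Y. Zhang, Z. Dong, T. Cesari, and Y. Mao. On the cost and benefit of chain of thought: A learning-theoretic perspective. arXiv:2605.21260, 2026.
\end{thebibliography}

\appendix
\section{Proofs of the main results}

Write $\theta\coloneqq\phi\delta$ throughout.

\subsection{Proof for Theorem~\ref{thm:nfl}}\label{app:nfl}

Set $n=K-1$ and
\[
\tau=\gamma^{1/j},\qquad b=e^{-\gamma/4},\qquad\omega=\frac{\gamma^{1/r}}8,\qquad
T=\e\bigl(e^{\gamma n/4}-1\bigr),\qquad L=\frac{2T}{\theta\omega b^K}.
\]
Then $L\ge2T$, and $\tau\le1/2$ because $s(jp,r)\ge j$. The choice of $\gamma$ gives
\begin{equation}\label{eq:gain}
\tfrac12\,\theta\omega\tau^{-1/p}=\tfrac1{16}\,\theta\gamma^{-1/s(jp,r)}=7.5>e^2 .
\end{equation}

\paragraph{The space and the chain rule.}
Let $\mathbb S=\mathbb R/(2L\mathbb Z)$ with the arc distance $d_{\mathbb S}$, which has diameter $L$.
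For $k\in[K]$, let $c_k=(\delta\omega b^{k-1-i})_{i<k}$.
Then $|c_k|_r\le\delta$.
This is clear for $r=\infty$.
For $r<\infty$, it follows from $\omega^r\le\gamma/8$ and $1-b^r\ge1-b\ge\gamma/8$.

Let $\cX$ be the disjoint union of levels $0,\dots,K$.
Level $0$ is $(\mathbb S,d_{\mathbb S})$.
Level $k\ge1$ is $\mathbb S^{k-1}$, a single point when $k=1$, with metric $|c_k\odot(d_{\mathbb S}(y_i,y_i'))_i|_r$.
Points on different levels are at distance $L/\phi\ge L$.
Every level has diameter at most $L$, so this defines a compact metric space.

Let $\pi\colon\cX\to\mathbb S$ be the identity on level $0$ and zero elsewhere. It is $1$-Lipschitz.
The step $D^{(k)}$ returns the point $(\pi(a_1),\dots,\pi(a_{k-1}))$ of level $k$, where the $a_i$ are the past answers.
This rule is $(\delta,r)$-stable.
Take $\ell=\min\{M,\lambda\rho/2\}$, and let $\nu$ be a point mass on level $0$.

\paragraph{The answer maps.}
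Fix $\sigma\in\mathbb S^K$ and $\chi\in\{-1,1\}^K$.
All answers of $f$ and $g$ lie on level $0$.
Let $g$ equal $\sigma_k$ on level $k\ge1$ and $\sigma_K$ on level $0$.
The oracle questions are $q_k^*=(\sigma_1,\dots,\sigma_{k-1})$, and the prompt is recoverable.
For $q$ on level $k$, with $I\sim\mathrm{Bernoulli}(\tau)$, define
\begin{align*}
f(q)&=\Law\bigl(\sigma_k+\chi_kh_k(q)I\bigr),&
h_k(q)&=\min\bigl\{L,\ \tau^{-1/p}(\phi\rho(q,q_k^*)+\e)\bigr\}&&(1\le k<K),\\
f(q)&=\sigma_K+\chi_Kh_K(q),&
h_K(q)&=\min\bigl\{L/2,\ \phi\rho(q,q_K^*)\bigr\}&&(k=K).
\end{align*}
On level $0$, which is never queried, put $f=g$.

Both maps are $\phi$-stable.
Across levels, this holds because answers are within distance $L$ of each other.
Within a level $1\le k<K$, using the same $I$ gives
$W_p(f(q),f(q'))\le\tau^{1/p}|h_k(q)-h_k(q')|\le\phi\rho(q,q')$.
The remaining cases are immediate.
Also $W_p(f(q_k^*),\sigma_k)\le\e$, and $f(q_K^*)=\sigma_K=g(X)$.
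Hence the OTR is zero, and the risk of plain sampling is $\TMR_1$.

For the last claim of the theorem, replace $g$ by the kernel obtained from $f$ by deleting the term $\e$ from each $h_k$.
This kernel is $\phi$-stable, is uniformly within $\e$ of $f$ in $W_p$, and agrees with $g$ at the prompt and at every $q_k^*$.

Now draw $(\sigma,\chi)$ uniformly at random.
It suffices to bound the average risk from below.
Put $\Delta_k=\rho(Q_k,q_k^*)$ and $\Gamma_k=d_{\mathbb S}(\pi(A_k),\sigma_k)\le\rho(A_k,\sigma_k)$.
Let $\mathcal F_k$ be generated by the decoder's seed, the pairs $(\sigma_i,\chi_i)_{i<k}$, and all draws before step $k$.
Then $h_k(Q_k)$ is $\mathcal F_k$-measurable, and $(\sigma_k,\chi_k)$ is independent of $\mathcal F_k$.

\paragraph{One step.}
Call a step $k<K$ \emph{bad} if $\Gamma_k\ge h_k(Q_k)/2$. We claim that
\begin{equation}\label{eq:bad}
\Pr(k\text{ is bad}\mid\mathcal F_k)\ge\gamma/2 .
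\end{equation}
Condition on $\mathcal F_k$ and write $h=h_k(Q_k)\in(0,L]$.
Pair each value $(z,\zeta)$ of $(\sigma_k,\chi_k)$ with $(z',-\zeta)$, where $z'=z+\zeta h$.
This pairing preserves the uniform law, and $d_{\mathbb S}(z,z')=h$.
Under both values the draws lie in $\{z,z'\}$.
A sequence of $m$ draws with exactly $j$ entries equal to $z'$ has probability at least $\tau^j(1-\tau)^{m-j}$ under both, since $j\ge m-j$ and $\tau\le1/2$.
On each such sequence, $\pi(A_k)$ is at distance at least $h/2$ from $z$ or from $z'$.
The two probabilities of a bad step therefore sum to at least
\[
\binom mj\tau^j(1-\tau)^{m-j}\ge\tau^j=\gamma,
\]
where we used $\binom m{m-j}\ge2^{m-j}$, valid because $m-j\le m/2$.
Averaging proves~\eqref{eq:bad}.

Let $B$ be the number of bad steps.
By~\eqref{eq:bad} and successive conditioning, $\E\,2^{-B}\le(1-\gamma/4)^n\le e^{-\gamma n/4}$.
Markov's inequality gives
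\begin{equation}\label{eq:many}
\Pr(B<\gamma n/4)\le e^{-(1-\log2)\gamma n/4}\le e^{-\gamma n/16}.
\end{equation}

\paragraph{Growth.}
We show that $B\ge\gamma n/4$ implies $\phi\Delta_K\ge T$.
Let $Z_1=\e$ and $Z_k=\e+\theta\omega\max_{i<k}b^{k-1-i}\Gamma_i$ for $k\ge2$.
An $r$-norm dominates each coordinate, so $\phi\Delta_k+\e\ge Z_k$.
Moreover,
\[
Z_{k+1}\ge\max\{bZ_k,\ \theta\omega\Gamma_k\}.
\]
If some bad step has $h_k(Q_k)=L$, then $Z_K-\e\ge\theta\omega b^KL/2=T$.
Otherwise every bad step has $\Gamma_k\ge\tau^{-1/p}Z_k/2$, and hence $Z_{k+1}\ge e^2Z_k$ by~\eqref{eq:gain}.
In that case $Z_K\ge\e e^{2B}b^n\ge\e e^{\gamma n/4}=\e+T$.
Either way, $\phi\Delta_K\ge T$, and so $h_K(Q_K)\ge T$.

\paragraph{The last step.}
Condition on $\mathcal F_K$, which determines $B$, and write $h=h_K(Q_K)\le L/2$.
The pairing $(z,\zeta)\mapsto(z+2\zeta h,-\zeta)$ preserves the law of $(\sigma_K,\chi_K)$, leaves the draws unchanged, and moves $\sigma_K$ by distance $2h$.
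Thus $\Gamma_K\ge h$ with conditional probability at least $1/2$.
By~\eqref{eq:many},
\[
\Pr\bigl(\rho(A_K,g(X))\ge T\bigr)\ge\tfrac12\bigl(1-e^{-\gamma n/16}\bigr).
\]
On this event the loss is at least $\min\{M,\lambda T/2\}$. \qed

\subsection{Proof for Theorem~\ref{thm:main} and Corollary~\ref{cor:factor}}\label{app:main}

Here $s=s(p,r)$.

\begin{lemma}\label{lem:mixed}
If $Z_1,\dots,Z_n$ are nonnegative random variables and $c\in[0,\infty)^n$, then
\[
\bigl\|\,|c\odot(Z_i)_i|_r\bigr\|_p\le|c|_r\,\bigl|(\|Z_i\|_p)_i\bigr|_s .
\]
\end{lemma}

\begin{proof}
If $r\le p$, Minkowski's inequality in $L^{p/r}$ bounds the $r$-th power of the left-hand side by $\sum_ic_i^r\|Z_i\|_p^r\le|c|_r^r\max_i\|Z_i\|_p^r$.
If $r>p$, then $|\cdot|_r\le|\cdot|_p$, so the left-hand side is at most $|c\odot(\|Z_i\|_p)_i|_p$.
Apply H\"older's inequality with $1/p=1/r+1/s$.
\end{proof}

\begin{lemma}\label{lem:prescribed}
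Let $\Delta_k,\Gamma_k$ be nonnegative random variables and $c_k$ deterministic nonnegative vectors with $|c_k|_r\le\delta$.
Suppose that for all $k\in[K]$,
\[
\Delta_k\le\bigl|c_k\odot(\Delta_1,\Gamma_1,\dots,\Delta_{k-1},\Gamma_{k-1})\bigr|_r
\qquad\text{and}\qquad
\|\Gamma_k\|_p\le\phi\|\Delta_k\|_p+\e_k .
\]
Then $\|\Delta_k\|_p\le u_k$ and $\|\Gamma_k\|_p\le v_k$, with $u_k$ given by~\eqref{eq:P}.
\end{lemma}

\begin{proof}
We first show by induction that there are deterministic $w_k\in[0,\infty)^{k-1}$ with $|w_k|_r\le\delta$ and
\begin{equation}\label{eq:elim}
\Delta_k\le\bigl|w_k\odot(\bd^{\,k-1-i}\Gamma_i)_{i<k}\bigr|_r .
\end{equation}
For $k=1$ both sides vanish.
If $r=\infty$, take all entries of $w_k$ equal to $\delta$, and use $\delta\bd^{\,l-1-i}\le\bd^{\,k-1-i}$ for $l<k$.
If $r<\infty$, let $x_l$ and $y_l$ be the entries of $c_k$ that multiply $\Delta_l$ and $\Gamma_l$, and put
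\[
w_{k,i}^r=y_i^r+\bd^{-r}\sum_{l:\,i<l<k}x_l^r\,w_{l,i}^r .
\]
Substitute the induction hypothesis into $\Delta_k^r\le\sum_{l<k}(x_l^r\Delta_l^r+y_l^r\Gamma_l^r)$.
Since $\bd\ge1$ and $\bd^{\,l-1-i}\le\bd^{\,k-1-i}/\bd$, this gives~\eqref{eq:elim}.
Also $|w_k|_r^r\le\sum_ly_l^r+(\delta/\bd)^r\sum_lx_l^r\le\delta^r$.

Lemma~\ref{lem:mixed} and~\eqref{eq:elim} give $\|\Delta_k\|_p\le\delta|(\bd^{\,k-1-i}\|\Gamma_i\|_p)_{i<k}|_s$.
Unrolling~\eqref{eq:P} gives $u_k=\delta|(\bd^{\,k-1-i}v_i)_{i<k}|_s$.
A second induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a continuous nonnegative cost on a Polish space and a measurable family of pairs of probability measures, optimal couplings can be chosen measurably~\cite[Corollary~5.22]{villani}.
Given both histories, draw $(Q_k,Q_k^*)$ from a $W_p$-optimal coupling of $D^{(k)}(H_k)$ and $G^{(k)}(H_k^*)$.
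Then draw $(A_k,A_k^*)$ from a $W_p$-optimal coupling of $f(Q_k)$ and $g(Q_k^*)$.
Each trajectory has its correct law given $X$.

Put $\Delta_k=\rho(Q_k,Q_k^*)$ and $\Gamma_k=\rho(A_k,A_k^*)$.
Stability and the triangle inequality for $W_p$ give
\begin{align*}
\E[\Delta_k^p\mid H_k,H_k^*]^{1/p}
&\le\bigl|c_k\odot(\Delta_1,\Gamma_1,\dots,\Delta_{k-1},\Gamma_{k-1})\bigr|_r
+W_p\bigl(D^{(k)}(H_k^*),G^{(k)}(H_k^*)\bigr),\\
\E[\Gamma_k^p\mid H_k,H_k^*,Q_k,Q_k^*]^{1/p}
&\le\phi\Delta_k+W_p\bigl(f(Q_k^*),g(Q_k^*)\bigr).
\end{align*}
Take $L^p$ norms and apply Lemma~\ref{lem:mixed}.
By induction, $\|\Delta_k\|_p\le u_k$ and $\|\Gamma_k\|_p\le v_k$, with $u_k$ given by~\eqref{eq:G}.
For a prescribed rule, the first inequality is a pathwise bound on $\Delta_k$ and its last term vanishes.
Lemma~\ref{lem:prescribed} then gives the same conclusion with~\eqref{eq:P}.

Given $X$, the pair $(A_K,A_K^*)$ couples $\mu_Xf$ and $g(X)$, by recoverability.
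Since $\ell\le\lambda\rho/2$, we get $R_p\le\lambda v_K/2$.
If the last pair is instead drawn from an optimal coupling of $f(Q_K)$ and $f(Q_K^*)$, it couples $\mu_Xf$ and $\mu_X^*f$.
Its distance has $L^p$ norm at most $\phi\|\Delta_K\|_p$, so $\TMR_p\le\lambda\phi u_K/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factor}]
The value $u_K$ is nondecreasing in $\e_1,\dots,\e_{K-1}$ and does not depend on $\e_K$, so we may replace these errors by their maximum $\e$.
When all $\eta_k$ vanish, \eqref{eq:G} reads $u_{k+1}=|(u_k,\delta u_k,\delta v_k)|_s$.
In both cases, therefore, $u_{k+1}=|(\kappa u_k,\delta v_k)|_s$, and $u_K=\delta\beta_K\e$.

For part~1, we have $s=\infty$, $\kappa=\bd$, and $\alpha_2=\beta_2=1$.
It suffices to check that
\[
\alpha_{k+1}=\max\{\bd\alpha_k,\ \theta\alpha_k+1\}.
\]
Let $S_i=\sum_{l=0}^i\theta^l$.
If $\delta\le1$, then $\alpha_k=S_{k-2}$ and the identity is clear.
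If $\delta>1$, then $\alpha_{k+1}=\max\{\delta\alpha_k,S_{k-1}\}$ and $S_{k-1}\le\theta\alpha_k+1$.
Conversely, for $i\le k-2$,
\[
\theta\delta^{k-2-i}S_i+1\le\delta^{k-2-i}S_{i+1}\le\alpha_{k+1},
\]
so $\theta\alpha_k+1\le\alpha_{k+1}$, as required.

For part~2, strictness follows from this identity, from $\kappa\ge\bd$, and from $|(x,y)|_s>\max\{x,y\}$ for $x,y>0$ and $s<\infty$.
Monotonicity and the triangle inequality in~\eqref{eq:beta} give $\Lambda\beta_k\le\beta_{k+1}\le\Lambda\beta_k+1$, with equality on the right if $s=1$.
Iterate from $\beta_2=1$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:tight}}\label{app:tight}

By Theorem~\ref{thm:main}, only the lower bounds remain.

\paragraph{The weights.}
In every case $u_k=\eta_k+\delta|z_k|_s$, where $z_1$ is empty and, for $k\ge2$,
\[
z_k=\begin{cases}
(u_1,v_1,\dots,u_{k-1},v_{k-1})&\text{for general rules},\\
(v_1,\dots,v_{k-1})&\text{for prescribed rules with }\delta\le1,\\
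(u_{k-1},v_{k-1})&\text{for prescribed rules with }\delta>1.
\end{cases}
\]
Choose $c_k\ge0$ with $|c_k|_r\le\delta$ as follows.
If $z_k$ is empty or zero, take $c_k=0$.
Otherwise, if $r\le p$, put weight $\delta$ on one largest entry of $z_k$ and zero elsewhere.
If $r>p$, put $c_{k,i}=\delta(z_{k,i}/|z_k|_s)^{s/r}$, read as $\delta$ when $r=\infty$.
In each case $|c_k\odot z_k|_p=\delta|z_k|_s$.

For $y\in[0,\infty)^{2k-2}$, let $N_k(y)=|c_k\odot\tilde y|_r$, where $\tilde y$ keeps the positions that $z_k$ keeps from $(u_1,v_1,\dots,u_{k-1},v_{k-1})$.

\paragraph{An extremal process.}
Let $\tau\in(0,1]$, with $\tau=1$ if $r\le p$.
Let $\xi$ equal $\tau^{-1/p}$ with probability $\tau$ and $0$ otherwise, so that $\|\xi\|_p=1$.
Let $\xi'$ have the same law for general rules, and let $\xi'\equiv1$ for prescribed rules.
Take mutually independent copies $\xi_k,\xi_k'$.

For a nonnegative $Z\in L^p$ and $a\ge0$, define $o_{Z,a}(t)=at/\|Z\|_p$ if $p>1$ and $\|Z\|_p>0$, and $o_{Z,a}(t)=a$ otherwise.
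Then
\begin{equation}\label{eq:offset}
\|xZ+o_{Z,a}(Z)\|_p=x\|Z\|_p+a\qquad\text{for all }x\ge0 .
\end{equation}
Define recursively
\[
S_k=N_k(U_1,V_1,\dots,U_{k-1},V_{k-1}),\qquad
U_k=\xi_k'\bigl(S_k+h_k(S_k)\bigr),\qquad
V_k=\xi_k\bigl(\phi U_k+e_k(U_k)\bigr),
\]
where $h_k=o_{S_k,\eta_k}$ and $e_k=o_{U_k,\e_k}$.
By independence and~\eqref{eq:offset},
\[
\|U_k\|_p=\|S_k\|_p+\eta_k,\qquad\|V_k\|_p=\phi\|U_k\|_p+\e_k .
\]
If $r\le p$, all these variables are constant, and $U_k=u_k$, $V_k=v_k$.

Suppose that $r>p$, and let $Z_1,\dots,Z_n$ be the variables selected by $N_k$, in chronological order.
For $i\ge2$, the variable $Z_i$ has as a factor its own copy $\zeta_i$ of $\xi$.
For every $i$, the later factors $(\zeta_l)_{l>i}$ are independent of $Z_i$.
Let $E_i$ be the event that $\zeta_l=0$ for all $l>i$.
On $E_i$ all later $Z_l$ vanish, so at most one of the variables $Z_i\mathbf 1_{E_i}$ is nonzero.
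Since $S_k\ge c_{k,i}Z_i$ for every $i$,
\[
\E S_k^p\ge\sum_ic_{k,i}^p\,\E[Z_i^p\mathbf 1_{E_i}]\ge(1-\tau)^n\sum_ic_{k,i}^p\|Z_i\|_p^p .
\]
Induction on $k$ and the choice of $c_k$ now give
\begin{equation}\label{eq:limit}
\liminf_{\tau\to0}\|U_k\|_p\ge u_k,\qquad\liminf_{\tau\to0}\|V_k\|_p\ge v_k .
\end{equation}

\paragraph{An instance for every $p$.}
Let $\cX=\{0,\dots,K\}\times[0,\infty)$ with $\rho((k,t),(k',t'))=|k-k'|+|t-t'|$.
Let $\ell=\lambda\rho/2$ and $X=(0,0)$.
Write $y$ for the vector of second coordinates of the past questions and answers, and set
\begin{align*}
D^{(k)}&=\Law\bigl(k,\ \xi'N_k(y)\bigr),&
G^{(k)}&=\Law\bigl(k,\ \xi'[N_k(y)+h_k(N_k(y))]\bigr),\\
f(k,t)&=\Law(0,\ \xi\phi t),&
g(k,t)&=\Law\bigl(0,\ \xi[\phi t+e_k(t)]\bigr)\quad(k\ge1).
\end{align*}
Finally, let $g(0,t)=\Law(0,V_K)$.
In the prescribed case $h_k=0$ and $\xi'=1$, so $D=G$ is deterministic.
Coupling through the same noise shows that $f$ is $\phi$-stable and $D$ is $(\delta,r)$-stable.

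The oracle trajectory has the law of $Q_k^*=(k,U_k)$, $A_k^*=(0,V_k)$, so the prompt is recoverable.
The same coupling and~\eqref{eq:offset} with $x=0$ give the required error profile.
The learner's trajectory is $Q_k=(k,0)$, $A_k=(0,0)$.
Its final answer is a point mass, and therefore
\[
\TMR_p=\frac{\lambda\phi}2\|U_K\|_p,\qquad R_p=\frac\lambda2\|V_K\|_p .
\]
For $r\le p$, this instance is deterministic and attains both bounds.
For $r>p$, apply~\eqref{eq:limit}.

\paragraph{A deterministic oracle for $p=1$.}
Here $h_k\equiv\eta_k$ and $e_k\equiv\e_k$.
Let $\cX=[0,\infty)$ with the usual metric, $\ell=\lambda\rho/2$, $X=0$, $g\equiv0$, and $f(t)=\Law(\xi\phi t)$.
Put $t_k=\e_k/\phi$ and $y=(|q_1-t_1|,a_1,\dots,|q_{k-1}-t_{k-1}|,a_{k-1})$, and set
\[
D^{(k)}=\Law\bigl(t_k+\xi'[N_k(y)+\eta_k]\bigr),\qquad
G^{(k)}=\Law\bigl(t_k+\xi'N_k(y)\bigr).
\]
Stability holds as before.
The oracle trajectory is $Q_k^*=t_k$, $A_k^*=0$, which gives recoverability and the error profile.
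The learner's trajectory has the law of $Q_k=t_k+U_k$, $A_k=V_k$, so $R_1=\lambda\E V_K/2$.
Since $W_1$ dominates the difference of means,
\[
\TMR_1\ge\frac\lambda2(\E V_K-\e_K)=\frac{\lambda\phi}2\,\E U_K .
\]
We conclude as in the previous paragraph. \qed

\subsection{Proof for Theorem~\ref{thm:median} and Corollary~\ref{cor:minimax}}\label{app:median}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
The oracle trajectory is a function of $X$.
Let $\Delta_k=\rho(Q_k,Q_k^*)$ and $\Gamma_k=\rho(A_k,A_k^*)$.
Let $Z_1,\dots,Z_{2j-1}$ be the distances from the draws at step $k$ to $A_k^*$, and let $t$ be their median.

At least $j$ draws are within $t$ of $A_k^*$, and each of these has radius at most $2t$.
Hence at least $j$ draws are within $2t$ of the selected draw.
Two sets of $j$ among $2j-1$ draws intersect, so $\Gamma_k\le3t$.

At least $j$ of the $Z_i$ are at least $t$, so $t^{jp}\le\sum_{|J|=j}\prod_{i\in J}Z_i^p$.
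Given the past, the $Z_i$ are independent, with $p$-th moment $W_p(f(Q_k),A_k^*)^p$.
There are at most $4^j$ sets $J$, and so
\[
\E[\Gamma_k^{jp}\mid\text{past}]^{1/(jp)}
\le3\cdot4^{1/p}\,W_p(f(Q_k),A_k^*)
\le12\bigl(\phi\Delta_k+W_p(f(Q_k^*),g(Q_k^*))\bigr).
\]
Thus $\|\Gamma_k\|_{jp}\le12\phi\|\Delta_k\|_{jp}+12\e$.
The chain rule is prescribed, so Lemma~\ref{lem:prescribed} applies with $(jp,12\phi,12\e)$ in place of $(p,\phi,\e_k)$.
Writing $\beta=\beta_K(12\phi,\delta,s(jp,r))$, it gives $\|\Delta_K\|_{jp}\le12\e\delta\beta$ and $\|\Gamma_K\|_{jp}\le12\e(1+12\theta\beta)$.
By recoverability, the risk is at most $\lambda\|\Gamma_K\|_{jp}/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
We use Theorem~\ref{thm:nfl} with $M=\infty$. Its instances satisfy the assumptions of Theorem~\ref{thm:median}.

In part~1, the lower bound is immediate from Theorem~\ref{thm:nfl}.
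The upper bound follows from Theorem~\ref{thm:median} and Corollary~\ref{cor:factor}, because here $\log\Lambda=s^{-1}\log(1+(12\theta)^s)\le(12\theta)^s$.

In part~2, the condition $m\ge2\lceil r/p\rceil-1$ is equivalent to $jp\ge r$.
If it fails, part~1 applies.
If it holds, then $\beta_K(12\phi,\delta,\infty)\le1/(1-12\theta)$, so $\mathcal R_K(m)\le6\lambda\e/(1-12\theta)$.

In part~3, we have $s=jp$ with $j=\lceil m_K/2\rceil$.
By Theorem~\ref{thm:nfl}, bounded risk forces $(K-1)(\theta/120)^{jp}$ to be bounded, so $m_K=\Omega(\log K)$.
Conversely, suppose that $jp\ge\log_2K$, and write $\beta_k=\beta_k(12\phi,\delta,jp)$.
Since $\kappa=1$ and $K^{1/(jp)}\le2$, unrolling~\eqref{eq:beta} gives, for $2\le k\le K$,
\[
\beta_k=\bigl|(12\theta\beta_i+1)_{i<k}\bigr|_{jp}\le24\theta\max_{i<k}\beta_i+2 .
\]
Hence $\beta_K\le2/(1-24\theta)$, and Theorem~\ref{thm:median} gives $\mathcal R_K(m_K)\le6\lambda\e/(1-24\theta)$.
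\end{proof}

\end{document}
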